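\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}
\title{A short proof of ensemble stability\\ in spatial three-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent {\bf Abstract}: We consider symmetric two-strategy three-player games on the triangular lattice under the log-linear dynamics. Suppose that both homogeneous configurations are strict Nash configurations with the same potential, and that a single deviation is cheaper in one of them. Mi\c{e}kisz deduced from the theory of Bricmont and Slawny that this one is low-noise ensemble stable. We give an elementary, self-contained proof. It covers players far from the boundary of any region, under any boundary condition, and all players in large tori and large convex lattice polygons.

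\section{Introduction}

A population in which everybody reacts to a few neighbors has much in common with a system of interacting particles. For potential games \cite{mon} under the log-linear dynamics \cite{blume} the correspondence is exact: the long-run distribution is a Gibbs state, and the noise is its temperature. Which Nash configuration is selected may then depend on the order of two limits. A configuration is {\bf stochastically stable} \cite{foya} if it keeps a positive probability when the noise vanishes in a fixed population. It is {\bf low-noise ensemble stable} \cite{mie} if, at a small fixed noise, each player of a large enough population is very likely to conform to it.

Mi\c{e}kisz \cite[Theorem 3]{mie} showed that these notions differ for three-player games on the triangular lattice. When the two homogeneous configurations are strict Nash configurations of equal potential, both are stochastically stable. But if a lone deviation costs less in one of them, then only that one is ensemble stable. This is the theorem we reprove. The other games considered in \cite{mie}, those with nonhomogeneous potential maximizers and those without a potential, are not treated here.

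The proof in \cite{mie} is an application of the general theorem of Bricmont and Slawny on dominant ground states \cite{brsl}, which extends Pirogov--Sinai theory \cite{ps}. The same lattice model was recently studied by Eldridge and Schweinhart \cite[Theorem 5]{es}, who obtain the selection from Pirogov--Sinai theory, Zahradn\'{\i}k's completeness theorem \cite{zah} and a low-temperature expansion. For models of this kind, arbitrary boundary conditions are handled by a further theorem of Lebowitz and Mazel \cite{lm}. In a related spin-one model, Lima \cite{lima} compares the competing partition functions directly, and then excludes the losing phases with a cluster expansion and \cite{zah,lm}.

Our proof uses none of these tools, and no correlation inequality or reflection positivity. It has three steps. A player with the wrong strategy belongs to a connected group of such players which is almost isolated from the others. Resampling this group bounds its probability by its Boltzmann weight times a small penalty for each member. A two-line induction shows that the penalty pays for all possible holes in the group. Only the outer boundary is left, and for it we have the classical sum of Peierls \cite{pei,gri}.

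Several ideas are borrowed. That cheap excitations penalize the wrong phase in proportion to its volume is the mechanism of \cite{brsl,zah}, and it is explained informally in \cite{mie}. Cutting a region of the wrong phase where it is thin is a device of \cite{lm}; we do it by the standard argument which finds F\o lner sets in graphs of subexponential growth. The induction is of the kind used to prove Kraft's inequality. The point of this note is that, applied to one connected group of players, these ideas already give a complete proof.

Section 2 describes the game. Section 3 states the theorem and proves it away from the boundary, which contains the infinite-volume estimate of \cite{mie}. Section 4 adds the players near the boundary, and Section 5 is a summary.

\section{The game and its stationary state}

Let $L$ be the triangular lattice, drawn with horizontal rows, and let $Q_r(i)$ be the set of sites within graph distance $r$ of $i$. By a triangle we always mean an elementary one. The players are the sites of a finite set $\Lambda\subset L$, and a configuration is an element $X\in\{A,B\}^\Lambda$. Each player collects one payoff from every triangle of $\Lambda$ to which he belongs, according to the table
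\[
\begin{array}{c|ccc}
\text{partners} & AA & AB & BB\\ \hline
A & a & 0 & 0\\
B & 0 & b & c
\end{array}
\]
Throughout the paper we assume that
\begin{equation}\label{ass}
a>0,\qquad c>0,\qquad a=b+c .
\end{equation}
The homogeneous configurations $X^A$ and $X^B$ are then strict {\bf Nash configurations}: a player who deviates alone loses. In the {\bf log-linear dynamics} with noise $1/\beta$, a uniformly chosen player adopts each strategy with probability proportional to $e^{\beta\nu}$, where $\nu$ is the total payoff it would bring him.

Let a triangle with $0,1,2,3$ players of type $B$ have the {\bf cost} $0,a,c,0$ respectively. For $Y\subset\Lambda$, let $H(Y)$ be the total cost of the triangles of $\Lambda$ when $Y$ is the set of $B$-players. A switch from $A$ to $B$ changes the payoff from a triangle by $-a$, $b$ or $c$, and it changes the cost of that triangle by $a$, $c-a=-b$ or $-c$. An update therefore resamples one strategy from its conditional distribution under the measure
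\begin{equation}\label{gibbs}
\mu^\beta_\Lambda(\text{the set of $B$-players is }Y)=\frac{w(Y)}{\sum_{Z\subset\Lambda}w(Z)},
\qquad w(Y)=e^{-\beta H(Y)} .
\end{equation}
The chain is irreducible, so $\mu^\beta_\Lambda$ is its unique stationary state. The same holds on a torus, that is, with periodic boundary conditions.

We call $\Lambda$ a {\bf polygon} if it consists of the sites of a closed convex polygon whose sides lie on lattice lines. Hexagons and rhombi are examples. On a polygon or a torus only $X^A$ and $X^B$ have zero cost. Each of them has probability tending to $1/2$ as $\beta\to\infty$, so both are stochastically stable.

\section{Ensemble stability}

\begin{defi}[\cite{mie}]
For $s\in\{A,B\}$, the configuration $X^s$ is {\bf low-noise ensemble stable} if, given $\epsilon>0$, for every sufficiently large $\beta$ there is a finite set $\Lambda(\beta)$ such that $\mu^\beta_\Lambda(X_i\neq s)<\epsilon$ for all regions $\Lambda\supset\Lambda(\beta)$ and all $i\in\Lambda$.
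\end{defi}

The shape of the regions is left unspecified in \cite{mie}, where the estimate is derived in the infinite-volume limit. Some convention is needed, because an isolated site of $\Lambda$ takes part in no game and uses each strategy with probability $1/2$. One may allow all shapes and keep $i$ away from the boundary, or allow all $i$ and use regular shapes. We prove both versions.

\begin{theo}
Assume (\ref{ass}) and $b\neq0$. Put $s=A$ if $b<0$ and $s=B$ if $b>0$, and let $m=\min(a,c)$. For every $\beta\geq16/\min(a,c,|b|)$ there is an integer $R$ with the following properties.

(i) If $\Lambda$ is any finite set and $Q_R(i)\subset\Lambda$, then
\[
\mu^\beta_\Lambda(X_i\neq s)\leq900\,e^{-6\beta m},
\]
even conditionally on arbitrary strategies outside $Q_R(i)$. The same bound holds at every site in every infinite-volume Gibbs state and on every sufficiently large torus.

(ii) If $\Lambda$ is a polygon containing a ball of radius $2R$, then
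\[
\mu^\beta_\Lambda(X_i\neq s)\leq900\,e^{-\beta m/2}\qquad\text{for all }i\in\Lambda .
\]

Thus, on polygons and on tori, $X^A$ is low-noise ensemble stable if $b<0$, and $X^B$ is if $b>0$.
\end{theo}

Renaming the strategies interchanges the costs $a$ and $c$. We may therefore assume that $b<0$, that is, $a<c$. We put
\[
u=e^{-\beta a},\qquad v=e^{-\beta c},\qquad
\delta=\frac{u^6}{12},\qquad \eta=\frac{\delta}{24\beta c},
\]
and fix $R\geq1$ with $(1+\eta)^R\geq|Q_R(i)|=3R^2+3R+1$. A lone $B$ among $A$-players has weight $u^6$, and $\delta$ will be the penalty per site for giving up such deviations.

For $C\subset\Lambda$, let $E_C$ be the event that everybody in $C$ plays $B$ and at most $\eta|C|$ other $B$-players are adjacent to $C$.

\begin{prop}
If $X_i=B$, then $E_C$ occurs for some connected $C$ with $i\in C\subset\Lambda\cap Q_{R-1}(i)$.
\end{prop}

\begin{pf}
Let $C_r$ be the set of sites joined to $i$ by a path of $B$-players with at most $r$ steps. The other $B$-players adjacent to $C_r$ form the set $C_{r+1}\setminus C_r$. If $E_{C_r}$ failed for all $r=0,\dots,R-1$, we would get $|C_R|>(1+\eta)^R\geq|Q_R(i)|$, although $C_R\subset Q_R(i)$.
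\end{pf}

\begin{prop}
Given any strategies outside $C$, the conditional probability of $E_C$ is at most $w(C)e^{-\delta|C|}$.
\end{prop}

\begin{pf}
Let $T$ be the given set of $B$-players outside $C$. We may assume that at most $\eta|C|$ of them are adjacent to $C$, since otherwise the probability is zero. Let $Y\subset C$. Only triangles meeting both $Y$ and $T$ contribute to $H(Y\cup T)-H(Y)-H(T)$. There are at most $6\eta|C|$ of them, and each contributes at most $2c$ in absolute value. So $w(Y\cup T)$ and $w(Y)w(T)$ differ by a factor of at most $e^{12\beta c\eta|C|}=e^{\delta|C|/2}$, and the conditional probability is
\[
\frac{w(C\cup T)}{\sum_{Y\subset C}w(Y\cup T)}\leq
e^{\delta|C|}\,\frac{w(C)}{\sum_{Y\subset C}w(Y)} .
\]
The lattice is three-colorable, so $C$ contains a set $I$ of at least $|C|/3$ pairwise nonadjacent sites. For $Y\subset I$ we have $w(Y)\geq u^{6|Y|}$. The last denominator is therefore at least $(1+u^6)^{|C|/3}\geq e^{u^6|C|/6}=e^{2\delta|C|}$.
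\end{pf}

It remains to sum over $C$. For a finite $V\subset L$, let $n_k(V)$ be the number of triangles of $L$ with exactly $k$ vertices in $V$. The triangles with $k=1$ or $2$ are said to be {\bf cut} by $V$. Let $n(V)=n_1(V)+n_2(V)$ be their number, and let $n_\Lambda(V)$ be the number of those contained in $\Lambda$.

A {\bf droplet} is a finite nonempty connected set $D$ such that $L\setminus D$ is connected. We recall the Peierls count. By planar duality, $D$ is bounded by one cycle of the dual honeycomb lattice. The vertices of this cycle are the triangles cut by $D$, so its length is $n=n(D)\geq6$. If $x\in D$, the cycle crosses one of the first $n$ horizontal edges to the right of $x$, and from there it has at most two continuations at each step. Hence
\begin{equation}\label{peierls}
\sum_{\text{droplets }D\ni x}t^{\,n(D)}\leq\sum_{n\geq6}n(2t)^n\leq900\,t^6
\qquad\text{for }0\leq t\leq1/4 .
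\end{equation}

A droplet $K$ of $A$-players surrounded by $B$-players has the weight $w^*(K)=v^{n_1(K)}u^{n_2(K)}$. For a finite $V\subset L$ let
\[
F(V)=\sum_{\{K_j\}}e^{-\delta|V\setminus\bigcup_jK_j|}\prod_jw^*(K_j),
\]
where the sum is over all families of pairwise disjoint droplets contained in $V$, including the empty family.

\begin{prop}
$F(V)\leq1$ for every finite $V$.
\end{prop}

\begin{pf}
A highest site of a droplet $K$ forms a triangle with its two upper neighbors, so $n_1(K)\geq1$ and $w^*(K)\leq(v/u)\,u^{n(K)}$. Since $v/u=e^{-\beta|b|}\leq e^{-16}$, it follows from (\ref{peierls}) that for every site $x$,
\[
\sum_{K\ni x}w^*(K)\leq900\,e^{-16}u^6\leq\delta/2\leq1-e^{-\delta}.
\]
We now use induction on $|V|$, starting from $F(\emptyset)=1$. A fixed site $x\in V$ is either uncovered or lies in exactly one droplet of the family. Therefore
\[
F(V)=e^{-\delta}F(V\setminus\{x\})+\sum_{K:\,x\in K\subset V}w^*(K)F(V\setminus K)
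\leq e^{-\delta}+(1-e^{-\delta})=1 .
\]
\end{pf}

\noindent{\bf Proof of Theorem 1(i):}
Let $\Lambda$ and $i$ be as in either part of the theorem, and put $P=\Lambda\cap Q_{R-1}(i)$. Let $C$ be connected, with $i\in C\subset P$. Its {\bf holes} $K_j$ are the finite components of $L\setminus C$. Let $D$ be the union of $C$ and its holes. The set $L\setminus C$ has one infinite component, and all its components are adjacent to $C$. Hence $D$ and the $K_j$ are droplets. Every site of a hole lies between two sites of $C$ in the same row, so $D\subset P$ by the convexity of $P$.

The vertices of a triangle which are outside $C$ are mutually adjacent, so they lie in one component of $L\setminus C$. The triangles cut by $C$ thus split into those cut by $D$ and those cut by the individual holes. The latter are contained in $D\subset\Lambda$, and $k$ of their vertices lie in $C$ when $3-k$ lie in the hole. It follows that
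\[
w(C)=w(D)\prod_jw^*(K_j).
\]
Since $C=D\setminus\bigcup_jK_j$ is determined by $D$ and the holes, the three propositions give
\begin{equation}\label{main}
\mu^\beta_\Lambda(X_i=B)\leq\sum_Cw(C)e^{-\delta|C|}
\leq\sum_Dw(D)F(D)\leq\sum_Du^{n_\Lambda(D)},
\end{equation}
where $D$ runs over the droplets with $i\in D\subset P$. If $Q_R(i)\subset\Lambda$, then $n_\Lambda(D)=n(D)$, and by (\ref{peierls}) the last sum is at most $900u^6$.

All the sets $C$ lie in $Q_R(i)$, so Proposition 2 gives the same bound conditionally on the strategies outside $Q_R(i)$. In an infinite-volume Gibbs state, and on a large torus, the conditional distributions in $Q_R(i)$ are the same as for $\Lambda=Q_{R+1}(i)$. Averaging over the condition completes the proof. \hfill$\Box$

\section{Players near the boundary}

Near the boundary of a polygon, some of the triangles cut by a droplet fall outside $\Lambda$ and cost nothing. To use (\ref{main}) we only have to check that a fixed fraction of them stays inside.

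\medskip
\noindent{\bf Proof of Theorem 1(ii):}
Let $D$ be a droplet appearing in (\ref{main}), and let $k$ be the number of its sites on the sides of the polygon. A triangle cut by $D$ and not contained in $\Lambda$ has one of these sites as a vertex. Each of these sites belongs to at most five triangles not contained in $\Lambda$, so $n(D)\leq n_\Lambda(D)+5k$.

Let $x\in D$ lie on a side. Rotate the lattice so that this side is horizontal, with $\Lambda$ above it. As $\Lambda$ contains a ball of radius $2R$, it has a site $y$ at least $4R$ rows above $x$. Write $y-x=pe+p'e'$, where $p,p'\geq0$ are integers and $e,e'$ are unit lattice vectors at an angle of $60^\circ$. Each of these vectors climbs at most one row. So one of them, say $e$, climbs a row and has $p\geq2R$. A linear function which is constant along a lattice line cannot have strictly opposite signs on $e$ and $e'$. Its value at $x+pe$ therefore lies between its values at $x$ and $y$. Applying this to each side of the polygon, we get
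\[
x,\ x+e,\ \dots,\ x+2Re\in\Lambda,\qquad x-e\notin\Lambda .
\]

The diameter of $D$ is less than $2R$, so this segment has a first edge leading from $D$ to $\Lambda\setminus D$. This edge determines $x$: follow its line backwards to the last site of $\Lambda$. We obtain $k$ distinct edges between $D$ and $\Lambda\setminus D$. Each of them is a side of a triangle of $\Lambda$ cut by $D$, and such a triangle has only two sides leaving $D$. Hence $k\leq2n_\Lambda(D)$ and $n(D)\leq11\,n_\Lambda(D)$.

Finally, $u^{1/11}\leq e^{-16/11}<1/4$, so (\ref{main}) and (\ref{peierls}) give
\[
\mu^\beta_\Lambda(X_i=B)\leq\sum_{D\ni i}u^{n(D)/11}\leq900\,u^{6/11}\leq900\,e^{-\beta a/2}.
\]
This tends to zero as $\beta\to\infty$, so Definition 1 holds for polygons with $\Lambda(\beta)=Q_{2R}(0)$. \hfill$\Box$

\section{Summary}

For three-player games on the triangular lattice with $a,c>0$, $a=b+c$ and $b\neq0$, we proved directly that a large population at a low fixed noise selects the homogeneous configuration in which a single deviation is cheaper. The other one is stochastically stable but not low-noise ensemble stable. The estimate holds far from the boundary of any region, and at all sites of large tori and large convex lattice polygons. The proof reduces the problem to the ordinary Peierls sum by one resampling and one induction, and it gives an explicit bound on the admissible noise.

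\end{document}
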